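# A Derivative-Free Multiobjective Trust Region Method with Newest-First Pivot Selection of RBF Sites Can Need Exponentially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove an exponential lower bound for the derivative-free multiobjective trust region method of Berkemeier and Peitz. Its radial basis function surrogates need only $n+1$ sites in $n$ variables, and old sites are recycled if they pass a pivot test. We show that this linear cost per model does not give a polynomial cost per problem. We consider the version that scans old sites from newest to oldest and uses a linear tail and the strict Pareto-Cauchy step. Let the radius parameters be generic, and let the pivot threshold $\tau$ and the initial radius be fixed below explicit bounds that do not depend on $n$. Then there are smooth problems on $[0,1]^n$, with two cheap objectives and one expensive objective, on which a fixed accuracy takes $\Omega((c/\tau)^n)$ evaluations, where $c/\tau\ge2$. The Hessians and the initial optimality gap are bounded independently of $n$, and every step uses a certified model. The bound persists when further sites are admitted by a fixed, unscaled Cholesky threshold, provided the shape parameter is bounded and the initial radius is a small multiple of $n^{-1/2}$. For always-certified models with $n+1$ sites we also prove an upper bound $2^{O(n\log n)}$, which becomes polynomial once a conditioning check is added.

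**Keywords:** multiobjective optimization; trust region methods; derivative-free optimization; radial basis functions; worst-case complexity; lower bounds

## 1. Introduction

Many design problems have several conflicting goals, one of which can only be assessed by a costly simulation. A solver for such a *heterogeneous* multiobjective problem is judged by the number of simulations it requests. Trust region methods save simulations by replacing the expensive objective with a local surrogate, built as far as possible from data that have already been paid for.

Multiobjective trust region methods [3,4] combine this idea with the steepest descent direction of Fliege and Svaiter [2]. Berkemeier and Peitz [1] carried the scalar framework of fully linear models [5] over to several objectives and convex constraints, and proved convergence to Pareto critical points. Their surrogates are the radial basis function (RBF) models of the ORBIT method [6,7]. These can be certified as fully linear with only $n+1$ sites, and this linear dependence on the dimension is the main advantage put forward in [1]. No bound on the total number of evaluations is given there. We ask whether the total is linear in $n$, or at least polynomial.

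The closest earlier results are the following.

- In [6,7], an old site is reused if its distance from the affine hull of the sites chosen so far exceeds a threshold. The resulting upper bound on the inverse of the interpolation matrix is exponential in $n$. Pivoting rules for polynomial models are studied in [8].
- It has been known since Kahan [9] that a matrix with moderate pivots can be nearly singular. This does not show that an optimization method, which generates its own sites, ever meets such a matrix or keeps meeting them.
- In [10], examples show that interpolation methods without geometry control can converge to non-stationary points. In our example the geometry test is in force and is passed at every step.
- For one objective, $O(n^2\varepsilon^{-2})$ evaluations suffice with well-poised models [11]. The same order is proved in [12] for a method that recycles sites under the control of Lagrange polynomials. Further polynomial bounds are given in [13,14]. For the complexity of derivative-free multiobjective methods of other types, see [15,16].

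We are not aware of an earlier superpolynomial lower bound in $n$ for a trust region method that certifies each of its models as fully linear.

Our contribution is such a bound (Theorem 1). The description in [1] leaves some details open, and we fix them in Section 3. The most important choice is that old sites are scanned from newest to oldest. For generic radius parameters, a small pivot threshold and a small initial radius, we construct a box-constrained problem with three objectives on which the method produces a nearly degenerate certified set after every successful step. The radius becomes exponentially small and stays so for exponentially many iterations. Hence the hypotheses of the convergence theorem in [1] imply no evaluation bound that is polynomial in $n$. As in the slow examples of Cartis, Gould and Toint [17], we prescribe the iterates first and then fit the objectives to them.

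Section 2 recalls the criticality measure, and Section 3 states the algorithm. Section 4 describes the degenerate sets. Section 5 defines the problem and computes the descent steps. The complexity bounds are proved in Section 6 and evaluated for concrete parameters in Section 7. Section 8 discusses their limits.

## 2. Criticality in Multiobjective Optimization

We consider

$$\min_{x\in\mathcal X}\ \big(f_1(x),\dots,f_k(x)\big),\qquad \mathcal X=[0,1]^n,\tag{MOP}$$

where the objectives have Lipschitz continuous gradients. Cheap objectives and their gradients are available at no cost. For the expensive objectives only values are available, and we count the points at which these are requested. Arithmetic is exact.

As in [1], criticality is measured by

$$\omega(x)=-\min_{d\in\mathcal X-x,\ \|d\|_\infty\le1}\ \max_{\ell}\ \langle\nabla f_\ell(x),d\rangle .\tag{P}$$

This number is nonnegative and vanishes exactly at the Pareto critical points. On the unit cube the norm constraint is redundant.

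Replacing each $f_\ell$ by a model $m_\ell$ gives a problem (Pm) with value $\omega_{\rm m}$. We put

$$\varpi_{\rm m}=\min\{\omega_{\rm m},1\},\qquad \Phi=\max_\ell f_\ell,\qquad \Phi_{\rm m}=\max_\ell m_\ell .$$

The coordinate vectors are $e_1,\dots,e_n$. We write $\mathbf 1=\sum_ie_i$ and $\sigma(x)=\langle\mathbf 1,x\rangle$.

## 3. Surrogate Models and the Algorithm

### 3.1. Selection of the Sites

Cheap objectives serve as their own models. For the others, all evaluated points are kept in a database. Fix a range factor $\theta\ge1$ and a pivot threshold $\tau>0$. Given an iterate $x$ and a radius $\Delta$, the sites are chosen with the threshold test of [6].

**Procedure** `selectSites`$(x,\Delta)$

1. *Scan.* Start with $V=\{0\}$ and go through the database from the newest point to the oldest. Accept $y$ if
$$\|y-x\|_\infty\le\theta\Delta\qquad\text{and}\qquad \operatorname{dist}_2(y-x,V)\ge\tau\Delta.\tag{1}$$
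If $y$ is accepted, replace $V$ by $V+\mathbb R(y-x)$. Stop when $V=\mathbb R^n$ or the database is exhausted.
2. *Completion.* If $V\ne\mathbb R^n$, evaluate $n-\dim V$ new sites.

We call $\operatorname{dist}_2(y-x,V)$ the *pivot* of $y$. Any completion rule with the following properties may be used.

**Assumption 1.** The new sites lie in $\mathcal X$, are within $\Delta$ of $x$ in the maximum norm, and have successive pivots of at least $\Delta/\sqrt n$. If the scan accepts nothing and all points $x+\Delta e_i$ are feasible, then these $n$ points are the new sites. They are evaluated in a fixed order.

For $\Delta\le\frac12$, one such rule repeatedly takes the first $e_i$ that is farthest from $V$. It uses $x+\Delta e_i$ if this point is feasible and $x-\Delta e_i$ otherwise.

We call $\{x+\Delta e_i\}_{i=1}^n$ the *stencil* of width $\Delta$ at $x$. After renumbering the variables, we may suppose that a later scan meets its points in the order $i=1,\dots,n$.

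The model is the RBF interpolant with linear tail on $x$ and the $n$ selected sites, and we call it *certified*. With $n+1$ sites, the side conditions force all kernel coefficients to vanish. The model is therefore the affine interpolant, whatever the kernel. Further sites are treated in Section 6.2.

The method of [1] also permits a *relaxed* construction. If the scan accepts fewer than $n$ points, the completion may be skipped and an *uncertified* model used. We allow any differentiable model here that is obtained without new evaluations.

### 3.2. The Algorithm

The remaining parameters are

$$\varepsilon_{\rm crit}>0,\qquad \mu>\beta>0,\qquad \alpha,a,b\in(0,1),\qquad 0<\Delta^{\rm ub}\le\tfrac12,$$

$$0\le\nu_+\le\nu_{++}<1,\qquad \nu_{++}>0,\qquad 0<\gamma_{\downdownarrows}\le\gamma_\downarrow<1\le\gamma_\uparrow .$$

No parameter depends on $n$. The following is Algorithm 1 of [1], with the strict modified Pareto-Cauchy step and the radius reduction used in its numerical section. After a success we take the largest permitted radius.

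**Algorithm 1.** Start from $x=x^{(0)}\in\mathcal X$ and $\Delta=\Delta^{(0)}\le\Delta^{\rm ub}$, with database $\{x^{(0)}\}$. Repeat the following steps.

1. *Model.* Build a certified or an uncertified model for $(x,\Delta)$.
2. *Criticality routine.* This step is entered if $\varpi_{\rm m}<\varepsilon_{\rm crit}$ and, in addition, the model is uncertified or $\Delta>\mu\varpi_{\rm m}$. Put $\Delta_*=\Delta$. For $i=0,1,\dots$, set $\Delta=\alpha^i\Delta_*$ and build a certified model, until $\Delta\le\mu\varpi_{\rm m}$. Then set
$$\Delta\leftarrow\min\{\max\{\Delta,\beta\varpi_{\rm m}\},\Delta_*\}.$$
3. *Step.* Let $d$ solve (Pm). Put $s=\lambda d$, where $\lambda=b^i\min\{1,\Delta/\|d\|_\infty\}$ and $i\ge0$ is the smallest integer with
$$m_\ell(x)-m_\ell(x+\lambda d)\ge a\lambda\,\omega_{\rm m}\quad\text{for all }\ell .\tag{2}$$
4. *Test.* Evaluate $x+s$ and compute
$$\rho=\frac{\Phi(x)-\Phi(x+s)}{\Phi_{\rm m}(x)-\Phi_{\rm m}(x+s)},\qquad\text{or, for the strict test,}\qquad \rho=\min_\ell\frac{f_\ell(x)-f_\ell(x+s)}{m_\ell(x)-m_\ell(x+s)} .$$
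5. *Update.* Apply the first case that fits.
   - If $\rho\ge\nu_{++}$, the iteration is *successful*. Set $x\leftarrow x+s$ and $\Delta\leftarrow\min\{\gamma_\uparrow\Delta,\Delta^{\rm ub}\}$.
   - If the model is uncertified, keep $x$ and $\Delta$, and improve the model in the next iteration.
   - If $\rho\ge\nu_+$, set $x\leftarrow x+s$ and $\Delta\leftarrow\gamma_\downarrow\Delta$.
   - Otherwise, keep $x$ and set $\Delta\leftarrow\gamma_{\downdownarrows}\Delta$.

The second case does not occur in any run analyzed below.

## 4. Certified Sets with Poor Geometry

We want all points of an old stencil to leave the range in (1) at the same reduction of the radius. This requires a genericity condition.

**Assumption 2.** For all integers $i\ge0$, we have $\theta\gamma_\uparrow\gamma_{\downdownarrows}^{\,i}\ne1$ and $\theta\gamma_\uparrow\alpha^i\ne1$.

Let $I,J\ge1$ be the smallest integers with $\theta\gamma_\uparrow\gamma_{\downdownarrows}^{\,I}<1$ and $\theta\gamma_\uparrow\alpha^J<1$. Put

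$$\chi=\gamma_\uparrow\gamma_{\downdownarrows}^{\,I}\in(0,1),\qquad \bar r=\alpha^J\in(0,1).$$

By Assumption 2 we can fix an integer $p\ge13$ such that

$$\theta\gamma_\uparrow\min\{\gamma_{\downdownarrows}^{\,I-1},\alpha^{J-1}\}\ge1+2/p.\tag{3}$$

The numbers $\chi$, $\bar r$ and $p$ depend on neither $\tau$ nor $n$.

**Assumption 3.** The pivot threshold is so small that

$$q:=\frac{5\gamma_\uparrow\tau}{4\bar r}\le\frac2{\sqrt{p+3}} .$$

In particular, $q\le\frac12$ and $\tau<\frac12$. For $n\ge p+4$, define $z\in\mathbb R^n$ by

$$z_1=z_2=z_3=0,\qquad z_4=\dots=z_{p+3}=z_*,\qquad z_i=z_*\,q^{\,i-p-3}\quad(i>p+3),$$

where $z_*$ is chosen so that $\sigma(z)=2$. Then $2/(p+1)\le z_*\le2/p$. Set

$$\delta=\sqrt n\,z_n\le\tfrac2p\sqrt n\,q^{\,n-p-3},\qquad u(r)=e_1+e_2+(r-\delta)e_3-z.\tag{4}$$

A step along $u(r)$ ends exponentially close to the hyperplane through a stencil. The next lemma shows that the pivots do not reveal this.

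**Lemma 1.** *Suppose Assumptions 2 and 3 hold and $\delta\le\bar r\le r\le1$. For $x\in\mathbb R^n$ and $S>0$, let $y_i=x+rSe_i$ and $x'=x+Su(r)$. Then, for $i=1,\dots,n$:*

1. $\sigma(y_i)-\sigma(x')=\delta S$;
2. $S\le\|y_i-x'\|_\infty\le(1+2/p)S$;
3. $\operatorname{dist}_2\big(y_i-x',\ \operatorname{span}\{y_l-x':l<i\}\big)\ge\tau\gamma_\uparrow S$.

*Proof.* Write $u=u(r)$, so that $y_i-x'=S(re_i-u)$. The first claim follows from $\sigma(u)=r-\delta$.

At least one of the first two entries of $re_i-u$ equals $-1$. Its $i$-th entry lies in $[-1,1+2/p]$, and all other entries lie in $[-1,1]$. This gives the second claim.

For the third claim we exhibit a vector $w$ orthogonal to $re_l-u$ for all $l<i$. The distance is then at least $S|\langle w,re_i-u\rangle|/\|w\|_2$.

Let $i<n$, and let $u_{>i}$ be $u$ with its first $i$ entries set to zero. Take

$$w=e_i-\frac{u_i}{\|u_{>i}\|_2^2}\,u_{>i}.$$

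Then $w\perp u$ and $w\perp e_l$ for $l<i$, while $\langle w,re_i-u\rangle=r$. Moreover, $\|u_{>i}\|_2\ge q|u_i|$. For $i\ge4$ this holds because $z_{i+1}\ge qz_i$. For $i\le3$ it holds because $|u_i|\le1$ and

$$\|u_{>i}\|_2^2\ge pz_*^2\ge\frac{4p}{(p+1)^2}\ge\frac4{p+3}\ge q^2 .$$

Hence $\|w\|_2\le\sqrt{1+q^{-2}}\le5/(4q)$. The distance is therefore at least $\frac45q\bar rS=\tau\gamma_\uparrow S$.

For $i=n$, take $w=\mathbf 1-\sqrt n\,e_n$. Then $\langle w,u\rangle=r-\delta+\sqrt nz_n=r$. Thus $\langle w,re_l-u\rangle=0$ for $l<n$, and $\langle w,re_n-u\rangle=-r\sqrt n$. Since $\|w\|_2^2\le2n$, the distance is at least $rS/\sqrt2\ge\frac45q\bar rS$. ∎

## 5. Descent Steps on a Hard Problem

At each new iterate the algorithm will recycle the previous stencil. By Lemma 1, an exponentially small change of the expensive objective at the iterate then changes the model gradient substantially.

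We use this in two ways. If the radius is still large, we provoke $I$ rejected steps. If it is already tiny, we make the model constant. The criticality routine then replaces the stencil and restores the radius. In both cases one successful step follows, and it creates the next degenerate set.

### 5.1. The Prescribed Iterates

Assumptions 2 and 3 hold throughout this section. Define

$$\varepsilon_0=\tfrac14\min\{1,\varepsilon_{\rm crit}\},\qquad M=\frac{26\,\varepsilon_0}{\bar r},\qquad H=\frac{64\gamma_\uparrow}{\mu\tau\chi},\qquad C_1=\frac1{1-\chi}+2\gamma_\uparrow,$$

$$\bar\Delta=\min\left\{\frac\chi4,\ \frac{\bar r}4,\ \frac1{4C_1},\ \frac{\Delta^{\rm ub}}{\gamma_\uparrow^2},\ \frac{\beta\varepsilon_0}{\gamma_\uparrow^2},\ \frac{\mu\varepsilon_0}{24\gamma_\uparrow^2}\right\}.\tag{5}$$

These constants do not depend on $n$. We suppose that

$$n\ge p+4\qquad\text{and}\qquad\sqrt n\,q^{\,n-p-3}\le\Delta^{(0)}\le\bar\Delta.\tag{6}$$

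For a fixed $\Delta^{(0)}\in(0,\bar\Delta]$, this holds for all large $n$. It implies $\delta\le\Delta^{(0)}\le\frac14\min\{\chi,\bar r\}$.

Let $T=\lfloor\Delta^{(0)}/\delta\rfloor$, $S_0=\Delta^{(0)}$ and $r_0=1$. For $j=1,\dots,T$, define the type of stage $j$ and three numbers as follows.

| Type of stage $j$ | Condition | $S_j$ | $r_j$ | $\xi_j$ |
|---|---|---|---|---|
| shrinking | $S_{j-1}>\delta$ | $\chi S_{j-1}$ | $1$ | $\gamma_\uparrow S_{j-1}/\mu$ |
| restoring | $S_{j-1}\le\delta$ | $\gamma_\uparrow S_{j-1}$ | $\bar r$ | $0$ |

Here $S_j$ will be the step length, $h_j:=r_jS_j$ the stencil width, and $\xi_j$ the slope of the recycled model. Induction gives

$$\chi\delta<S_j\le\max\{\chi^j\Delta^{(0)},\gamma_\uparrow\delta\},\qquad\text{and hence}\qquad\sum_{j=0}^TS_j\le C_1\Delta^{(0)}\le\tfrac14.\tag{7}$$

In particular $S_j\le\gamma_\uparrow\bar\Delta$, so (5) yields

$$\gamma_\uparrow S_j\le\min\{\Delta^{\rm ub},\beta\varepsilon_0\},\qquad \xi_j\le\varepsilon_0/24.\tag{8}$$

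For $j\ge1$ the width $h_j$ equals $\chi S_{j-1}$ or $\gamma_\uparrow\bar rS_{j-1}$. By the definition of $I$ and $J$,

$$\min\{\chi,\bar r\}\,S_{j-1}\le h_j<S_{j-1}/\theta.\tag{9}$$

The iterates will be

$$c_0=\tfrac12(e_1+e_2+e_3+z),\qquad c_{j+1}=c_j+S_j\,u(r_j).$$

With $D_j=\frac12-\sum_{i<j}S_i\in[\frac14,\frac12]$, they have the form

$$c_j=(1-D_j,\ 1-D_j,\ c_{j,3},\ D_jz_4,\dots,D_jz_n),\qquad\tfrac12\le c_{j,3}\le1-D_j.\tag{10}$$

All coordinates lie in $[0,\frac34]$, and $h_j\le\frac14$. The stencil $\Xi_j=\{c_j+h_je_i\}_{i=1}^n$ is therefore feasible.

### 5.2. The Objectives

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let

$$\psi_j(x)=\psi\big(4\|x-c_j\|_2^2/h_j^2\big).$$

This function vanishes outside the open Euclidean ball $U_j$ of radius $h_j/2$ about $c_j$. It satisfies $\|\nabla^2\psi_j\|_2\le C_\psi/h_j^2$, where $C_\psi$ depends only on $\psi$.

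For $i<j$, the points $c_i$ and $c_j$ differ in each of the first two coordinates by at least $\max\{S_i,S_{j-1}\}\ge\max\{h_i,h_j\}$. So the balls $U_j$ are disjoint. A point of $\Xi_j$ has distance $h_j$ from $c_j$ and shares its first or second coordinate with $c_j$. Hence no stencil point lies in any of the balls.

Define a convex quadratic $Q$ and a small perturbation $\pi$ by

$$g=\varepsilon_0\Big(-4e_1-2e_2+\tfrac14\sum_{i\ge4}e_i\Big),\qquad Q(x)=\langle g,x\rangle+\tfrac H2(x_1-x_2)^2,$$

$$v_j=e_3-(r_j-\delta)e_1,\qquad \pi(x)=\zeta\sum_{j=0}^T\langle v_j,x-c_j\rangle\,\psi_j(x).$$

Here $\zeta>0$ is so small that $\|\nabla^2\pi\|_2\le1$ everywhere and $2\zeta\le\xi_j$ for all shrinking stages $j$.

With $\eta_0=0$ and $\eta_j=(M+\xi_j)\,\delta S_{j-1}$ for $j\ge1$, the objectives are

$$f_1=Q+\pi,\qquad f_2=Q-\pi,\qquad f_3(x)=M-M\sigma(x-c_0)-\sum_{j=1}^T\eta_j\psi_j(x).\tag{11}$$

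The first two are cheap and the third is expensive. Their gradients at $c_j$ are

$$g+\zeta v_j,\qquad g-\zeta v_j,\qquad -M\mathbf 1.\tag{12}$$

From $\xi_j\le M$, (9) and $\delta\le\frac14\min\{\chi,\bar r\}$ we obtain

$$0\le\eta_j\le Mh_j/2.\tag{13}$$

Next, $\sigma(c_j-c_0)\le\frac14$, $Q(c_0)<0$ and $\langle g,u(r)\rangle=-\frac{13}2\varepsilon_0$. It follows that

$$f_1(c_j)=f_2(c_j)=Q(c_j)<0,\qquad f_3(c_j)\ge M/2.\tag{14}$$

Two models of $f_3$ will occur at $c_j$. The *fresh* model interpolates on $\{c_j\}\cup\Xi_j$. The *recycled* model interpolates on $\{c_j\}\cup\Xi_{j-1}$.

**Lemma 2.** *Let $0\le j<T$.*

1. *The recycled model at $c_{j+1}$ has gradient $\xi_{j+1}\mathbf 1$.*
2. *The fresh model $m_3$ at $c_j$ has gradient $-M_j\mathbf 1$ with $M_j\ge M/2$, and $m_3(c_{j+1})\ge f_3(c_{j+1})$.*

*Proof.* On $\Xi_j$ the function $f_3$ has the constant value $F=M-M\sigma(c_j-c_0)-Mh_j$. An affine function that is constant on $\Xi_j$ has a gradient parallel to $\mathbf 1$.

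By Lemma 1, the value of $\sigma$ on $\Xi_j$ exceeds $\sigma(c_{j+1})$ by $\delta S_j$. Thus

$$f_3(c_{j+1})=F+M\delta S_j-\eta_{j+1}=F-\xi_{j+1}\delta S_j,$$

which proves the first claim.

Since $f_3(c_j)=F+Mh_j-\eta_j$, we have $M_j=M-\eta_j/h_j$. This is at least $M/2$ by (13). Finally, $m_3(c_{j+1})=F+M_j\delta S_j\ge F\ge f_3(c_{j+1})$. ∎

### 5.3. The Successful Step

**Lemma 3.** *The following statements hold at $x=c_j$, $0\le j\le T$.*

1. *For every model of $f_3$, we have $\omega_{\rm m}<\min\{1,\varepsilon_{\rm crit}\}$.*
2. *We have $\omega(c_j)=\frac{13}2\varepsilon_0D_j>\varepsilon_0$.*
3. *Let $j<T$. For the fresh model, $\omega_{\rm m}=\omega(c_j)$. With radius $S_j$, the trial point is $c_{j+1}$, and $\rho\ge1$ for both tests.*

*Proof.* By (12), the larger of the two cheap slopes in a direction $d$ is

$$\langle g,d\rangle+\zeta\,|d_3-(r_j-\delta)d_1|.\tag{15}$$

On $\mathcal X-c_j$, the first term is minimal exactly when $d_1=d_2=D_j$ and $d_i=-D_jz_i$ for $i\ge4$. The second term then vanishes exactly when $d_3=(r_j-\delta)D_j$, which is feasible by (10).

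So $D_ju(r_j)$ is the unique minimizer of (15), with value $-\frac{13}2\varepsilon_0D_j$. For every model of $f_3$ this gives $\omega_{\rm m}\le\frac{13}4\varepsilon_0<4\varepsilon_0$, which is the first claim.

Suppose the third gradient is $-M'\mathbf 1$ with $M'\ge M/2$. Its slope along $D_ju(r_j)$ is

$$-M'D_j(r_j-\delta)\le-\tfrac14M\bar rD_j=-\tfrac{13}2\varepsilon_0D_j .$$

Hence $D_ju(r_j)$ is also the unique solution of the direction problem with all three gradients, and the value is unchanged. This applies to the true gradient and, by Lemma 2, to the fresh model.

Since $\|u(r_j)\|_\infty=1$ and $S_j\le D_j$, the first candidate in the backtracking is $\lambda=S_j/D_j$. It leads to $c_{j+1}$. By (14), both cheap objectives decrease by exactly $\frac{13}2\varepsilon_0S_j=\lambda\omega_{\rm m}$. The affine model $m_3$ decreases at least as much. So (2) holds at once.

The ratios of the cheap objectives equal $1$, and that of $f_3$ is at least $1$ by Lemma 2. By (14) and Lemma 2, $\Phi=f_3$ and $\Phi_{\rm m}=m_3$ at both $c_j$ and $c_{j+1}$. Thus $\rho\ge1$ for both tests. ∎

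### 5.4. The Rejected Steps

A rejected trial point enters the database and could change the next selection. The curvature of $Q$ prevents this, because it makes these steps too short to pass the pivot test.

**Lemma 4.** *Let stage $j$ be shrinking, and use the recycled model at $c_j$. Then $\xi_j\le\omega_{\rm m}\le3\xi_j$. For every radius and every solution $d$ of (Pm), the step $s$ satisfies*

$$\|s\|_2<\tau S_j\qquad\text{and}\qquad s_1+s_2<0,$$

*and $\rho<0$ for both tests.*

*Proof.* Write $\xi=\xi_j$ and $D=D_j$. The model gradients are $g\pm\zeta v_j$ and $\xi\mathbf 1$. Every feasible direction satisfies $\zeta|\langle v_j,d\rangle|\le2\zeta\le\xi$.

By (10), the direction

$$d^\circ=\big(\tfrac14,\ -\tfrac12,\ -c_{j,3},\ -Dz_4,\dots,-Dz_n\big)$$

is feasible, and $\sigma(d^\circ)=-\frac14-c_{j,3}-2D\in[-2,-1]$. By (8), $\langle g,d^\circ\rangle=-\varepsilon_0D/2\le-3\xi$. Both cheap slopes along $d^\circ$ are therefore at most $-2\xi\le\xi\sigma(d^\circ)$. Consequently,

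$$\omega_{\rm m}\ge-\xi\sigma(d^\circ)\ge\xi.\tag{16}$$

Every feasible $d$ has $\sigma(d)\ge-\sigma(c_j)=-2-c_{j,3}\ge-3$. Hence $\omega_{\rm m}\le3\xi$.

Now let $d$ solve (Pm). For $i\ge4$, all three gradients have a positive $i$-th entry, so $d_i=-Dz_i$. In particular,

$$\|d\|_2^2\le3+(2D)^2\le4 .$$

By (16), $\sigma(d)\le\sigma(d^\circ)$. Together with $d_3\ge-c_{j,3}$, this gives $d_1+d_2\le-\frac14$.

Averaging the two cheap slopes shows that $\langle g,d\rangle<0$, that is, $4d_1+2d_2>-D/2\ge-\frac14$. Therefore

$$d_1-d_2=(4d_1+2d_2)-3(d_1+d_2)>\tfrac12.\tag{17}$$

One of the cheap slopes must equal $-\omega_{\rm m}$. Otherwise $d$ would be a local minimizer of $\sigma$ on $\mathcal X-c_j$, and hence a global one. This would force $d=-c_j$ and $d_1=d_2$, contradicting (17). It follows that

$$\langle g,d\rangle\ge-\omega_{\rm m}-\xi\ge-4\xi .$$

The backtracking terminates because all slopes along $d$ are at most $-\omega_{\rm m}<0$. By (2), the step $s=\lambda d$ lowers both $f_1$ and $f_2$, and hence their mean $Q$. Thus

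$$0>Q(c_j+\lambda d)-Q(c_j)=\lambda\langle g,d\rangle+\tfrac H2\lambda^2(d_1-d_2)^2\ge-4\xi\lambda+\tfrac H8\lambda^2 .$$

We conclude that $\lambda<32\xi/H$ and

$$\|s\|_2<64\xi/H=\tau\chi S_{j-1}=\tau S_j .$$

Since $\tau<\frac12$ and $h_j=S_j$, the trial point lies in $U_j$. As $\sigma(s)<0$,

$$f_3(c_j+s)-f_3(c_j)=-M\sigma(s)+\eta_j\big(1-\psi_j(c_j+s)\big)>0 .$$

By (14), $\Phi(c_j)=f_3(c_j)$, so $\Phi$ increases as well. All predicted reductions are positive by (2). Hence $\rho<0$ for both tests. ∎

## 6. Evaluation Complexity

### 6.1. The Lower Bound

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\varepsilon_0=\frac14\min\{1,\varepsilon_{\rm crit}\}$. There is a constant $L$, depending only on the parameters of Section 3, with the following property.*

*For all $n$ and $\Delta^{(0)}$ satisfying (6), there are $C^\infty$ objectives $f_1,f_2$ (cheap) and $f_3$ (expensive) and a starting point $x^{(0)}\in[0,1]^n$ such that:*

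1. *$\|\nabla^2f_\ell\|_2\le L$ for $\ell=1,2,3$, and $\Phi(x^{(0)})-\min_{\mathcal X}\Phi\le L$.*
2. *Algorithm 1 with $n+1$ sites evaluates $f_3$ at least*
$$\sqrt n\;\Delta^{(0)}\left(\frac{4\bar r}{5\gamma_\uparrow\tau}\right)^{n-p-3}\ \ge\ \sqrt n\;\Delta^{(0)}\,2^{\,n-p-3}$$
*times before it reaches an iterate with $\omega\le\varepsilon_0$.*

*This holds for both acceptance tests, with or without the relaxed construction, and however ties in (Pm) are broken. Each of these iterations takes its step with a certified model.*

*Proof.* Take the objectives (11) and $x^{(0)}=c_0$.

*Size of the data.* The cheap objectives have Hessians of norm at most $2H+1$. The balls $U_j$ are disjoint, so (7) and (9) give

$$\|\nabla^2f_3\|_2\le\max_{j\ge1}\frac{C_\psi\eta_j}{h_j^2}\le\max_{j\ge1}\frac{2C_\psi M\,\delta}{\min\{\chi,\bar r\}^2S_{j-1}}\le\frac{2C_\psi M}{\chi\min\{\chi,\bar r\}^2}.$$

Also $\Phi(c_0)=M$, and $\Phi\ge Q\ge-6\varepsilon_0$ on $\mathcal X$. This proves the first claim.

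*The invariant.* We show by induction that, for $j=1,\dots,T$, the algorithm arrives at $c_j$ in the following state.

- The radius is $\gamma_\uparrow S_{j-1}$.
- The newest database entry is $c_j$, and the next $n$ entries form $\Xi_{j-1}$.
- Every entry $y\ne c_j$ satisfies $\min\{y_1,y_2\}\le c_{j-1,1}$, where $y_1,y_2$ are its first two coordinates.

The last property implies $\|y-c_j\|_\infty\ge S_{j-1}$ for all these entries.

*An empty scan.* Suppose an iteration starts at $c_j$, $j<T$, with radius $S_j=h_j$, and the scan accepts nothing. If the completion is performed, it evaluates $\Xi_j$ and gives the fresh model. By (8) and Lemma 3,

$$S_j\le\beta\varepsilon_0<\beta\varpi_{\rm m}<\mu\varpi_{\rm m},\tag{18}$$

so the criticality routine is not entered.

If an uncertified model is built instead, Lemma 3 shows that the routine is entered. Its first pass evaluates $\Xi_j$. By (18), it then stops and leaves the radius unchanged. In both cases the step is taken with the fresh model and radius $S_j$.

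This applies to the very first iteration. By Lemma 3 and (8), that iteration is successful and establishes the invariant for $j=1$.

*The scans at $c_j$.* Assume the invariant for some $1\le j<T$. Consider a scan at $c_j$ with a radius $\Delta\le\gamma_\uparrow S_{j-1}$. Suppose all points added since the arrival are at Euclidean distance less than $\tau\Delta$ from $c_j$. These points fail the pivot test, and so does $c_j$ itself. There are two relevant cases.

- **(a)** If $\theta\Delta\ge(1+2/p)S_{j-1}$, then Lemma 1 shows that all of $\Xi_{j-1}$ is accepted. The recycled model is certified.
- **(b)** If $\theta\Delta<S_{j-1}$, then all remaining entries are out of range. Nothing is accepted.

*A shrinking stage.* Consider in turn the radii $\Delta=\gamma_\uparrow\gamma_{\downdownarrows}^{\,i}S_{j-1}$ for $i=0,\dots,I-1$. By Lemma 4, the earlier trial steps at $c_j$ are shorter than $\tau S_j\le\tau\Delta$. So (3) puts us in case (a). Furthermore,

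$$\Delta\le\gamma_\uparrow S_{j-1}=\mu\xi_j\le\mu\varpi_{\rm m},$$

and the criticality routine is not entered. By Lemma 4 the step is rejected, and the radius is multiplied by $\gamma_{\downdownarrows}$.

After $I$ rejections the radius is $S_j=h_j$. By (9) we are in case (b). As shown above, the next step is taken with the fresh model and radius $S_j$.

*A restoring stage.* The first scan is in case (a). The recycled model is constant by Lemma 2, so $\omega_{\rm m}=0$. The criticality routine is entered with $\Delta_*=\gamma_\uparrow S_{j-1}=S_j$.

By (3), its passes $i=0,\dots,J-1$ are in case (a) and return the same model. Pass $J$ has radius $\bar rS_j=h_j$ and is in case (b), so it evaluates $\Xi_j$. By (18), the routine then stops and resets the radius to $\Delta_*=S_j$. Again the step is taken with the fresh model and radius $S_j$.

*The induction step.* For both types of stage, Lemma 3 shows that this step is successful and leads to $c_{j+1}$. By (8), the new radius is $\gamma_\uparrow S_j$. The stencil $\Xi_j$ was evaluated immediately before $c_{j+1}$.

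The point $c_j$ and the points of $\Xi_j$ satisfy $\min\{y_1,y_2\}\le c_{j,1}$. So do the rejected trial points, because $s_1+s_2<0$. The invariant therefore holds for $j+1$.

*Counting.* On arrival at $c_T$, all iterates have been among $c_0,\dots,c_T$. They satisfy $\omega>\varepsilon_0$ by Lemma 3. The algorithm has evaluated $T$ stencils, and by (4),

$$nT\ge\frac{n\Delta^{(0)}}{2\delta}\ge\frac p4\sqrt n\,\Delta^{(0)}q^{-(n-p-3)}\ge\sqrt n\,\Delta^{(0)}q^{-(n-p-3)}.\qquad∎$$

**Remark 1.** A stopping rule can only truncate this run. If it fires before the stated number of evaluations, the final iterate is some $c_j$. By Lemma 3, its criticality is at least half that of the starting point.

### 6.2. Models with Additional Sites

The RBF models in [1] may contain more than $n+1$ sites. In the construction of [6,7], an additional site has to pass a Cholesky test. We use this test in the following form.

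For sites $y_i$, let $K=[\varphi(\|y_i-y_l\|_2)]_{i,l}$ be the kernel matrix, with distances not rescaled by $\Delta$. Let the columns of $Z$ be an orthonormal basis of

$$\Big\{w:\ \sum_iw_i=0,\ \ \sum_iw_iy_i=0\Big\}.$$

**Assumption 4.** The tail is linear. The kernel $\varphi(t)$ is $t^3$, $-\sqrt{1+(\kappa t)^2}$ or $\exp(-(\kappa t)^2)$, where the shape parameter $\kappa$ may vary but is at most $A\ge1$. Database points are added one at a time. A point is admitted only if the new diagonal entry of the Cholesky factor of $Z^TKZ$ is at least a fixed $\tau_{\rm c}\in(0,1]$.

**Corollary 1.** *Suppose Assumptions 1–4 and (6) hold, and that*

$$\Delta^{(0)}<\frac{\tau_{\rm c}}{6AC_1\sqrt{n+2}} .$$

*Then the conclusions of Theorem 1 hold for any permitted number of sites. In particular, if $\Delta^{(0)}$ is a sufficiently small constant multiple of $n^{-1/2}$, then $\Omega(q^{-n})$ evaluations are needed.*

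*Proof.* We have $\|u(r_j)\|_2^2\le3+4/p\le4$. The stencil $\Xi_j$ and the rejected trial points at $c_j$ lie within $S_j$ of $c_j$. By (7), all points of the run lie within Euclidean distance $3C_1\Delta^{(0)}$ of $c_0$. Their mutual distances are at most $R=6C_1\Delta^{(0)}<1$.

For $t\le1$, each of the three kernels satisfies $|\varphi(t)-\varphi(0)|\le A^2t^2$. When an $(n+2)$-nd site is tested, $Z$ is a single unit vector $w$ with $\sum_iw_i=0$. The square of the Cholesky entry is then

$$w^TKw=\sum_{i,l}w_iw_l\big(\varphi(\|y_i-y_l\|_2)-\varphi(0)\big)\le(n+2)A^2R^2<\tau_{\rm c}^2 .$$

So no additional site is ever admitted, and the run is that of Theorem 1. ∎

### 6.3. Upper Bounds

We now show that the conditioning of the selected sets is the only source of superpolynomial growth. For sites $y_1,\dots,y_n$ selected at $(x,\Delta)$, let $Y$ be the matrix with columns $(y_i-x)/\Delta$.

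**Theorem 2.** *Let $k$ be arbitrary. Suppose all gradients are $L$-Lipschitz on $\mathcal X$ in the Euclidean norm, with $L\ge1$, and let $G=\Phi(x^{(0)})-\min_{\mathcal X}\Phi$.*

*Suppose Algorithm 1 builds only certified models on $n+1$ sites, each with at most $2n$ new evaluations and with $\|Y^{-1}\|_2\le\Lambda$ for some $\Lambda\ge1$. Put $E=\theta^2n^2L\Lambda$. Then, for $\varepsilon\in(0,1]$, an iterate with $\omega\le\varepsilon$ is reached within*

$$C\,n\,(1+G)\,E^3\varepsilon^{-2}\log(2E/\varepsilon)$$

*evaluations, where $C$ depends only on the parameters and on $\Delta^{(0)}$.*

The proof uses the standard counting argument, as in [11,12], and is given in Appendix A. We have not optimized the exponents.

**Corollary 2.** *Suppose Assumption 1 holds and only certified models on $n+1$ sites are used. Fix the parameters, $\Delta^{(0)}$, $\varepsilon$ and bounds for $L$ and $G$.*

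1. *Algorithm 1 needs at most $2^{O(n\log n)}$ evaluations.*
2. *Suppose a selected set is replaced by feasible points $x\pm\Delta e_i$, one for each $i$, whenever $\|Y^{-1}\|_2>n/\tau$. Then the number of evaluations is polynomial in $n$.*

*Proof.* Let $\tau'=\min\{\tau,n^{-1/2}\}$. The modulus of $\det Y$ is the product of the pivots divided by $\Delta^n$, so $|\det Y|\ge(\tau')^n$. Also $\|Y\|_2\le\theta n$. Hence

$$\|Y^{-1}\|_2\le\frac{\|Y\|_2^{\,n-1}}{|\det Y|}\le(\theta n/\tau')^n=2^{O(n\log n)}.$$

In the second case, the replacement set has $\|Y^{-1}\|_2=1$, so we may take $\Lambda=\max\{1,n/\tau\}$. Both claims follow from Theorem 2. ∎

For this version of the method, the exponent in Theorem 1 is thus optimal up to a factor $O(\log n)$.

## 7. A Numerical Example

We evaluate the bound for the parameters reported in [1]:

| $\theta$ | $\gamma_\uparrow$ | $\gamma_{\downdownarrows}$ | $\varepsilon_{\rm crit}$ | $\mu$ | $\beta$ | $\Delta^{\rm ub}$ |
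|---|---|---|---|---|---|---|
| $2$ | $2$ | $0.51$ | $10^{-3}$ | $2\cdot10^3$ | $10^3$ | $0.5$ |

The values of $\alpha$ and $\tau$ are not listed there, and we choose $\alpha=0.51$ and $\tau=10^{-2}$. Assumption 2 holds, with $I=J=3$ and $p=50$. Assumption 3 holds for all $\tau\le0.014$. We obtain $1/q>5.3$ and $\bar\Delta>0.005$.

Take $\Delta^{(0)}=0.005$, which is smaller than the value $0.1$ used in [1], and $n=70$. Theorem 1 then gives more than $8\cdot10^{10}$ evaluations, although every model has only $71$ sites.

If the run is stopped once $\Delta\le10^{-6}$, as in the benchmarks of [1], then by (7) it ends no later than at $c_7$. By Lemma 3, the criticality has fallen by less than two percent at that point. These figures come from the formulas above and refer to exact arithmetic.

## 8. Conclusion

The linear size of the surrogates in [1] cannot be turned into a polynomial evaluation bound under the hypotheses made there. With newest-first scanning and the restrictions of Theorem 1, the method creates its own degenerate interpolation sets and certifies them exponentially often. A check of the whole interpolation matrix restores a polynomial bound.

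Theorem 1 is a worst-case statement about the algorithm specified in Section 3. It makes no claim about typical problems or about a particular software package. We do not know whether a superpolynomial lower bound holds when the largest available pivot is chosen at each stage of the scan, or when the threshold violates Assumption 3. Our proof also leaves open the case where additional sites are tested after rescaling by the radius, and the cases of one or two objectives.

## Appendix A. Proof of Theorem 2

Below, $C$, $\kappa_1$, $\kappa_2$ and $\kappa_3$ are positive constants that depend only on the parameters and on $\Delta^{(0)}$. We consider the iterations before the first iterate with $\omega\le\varepsilon$.

*Model errors.* Let a model be built at $(x,\Delta)$. For an expensive objective and each site,

$$|f_\ell(y_i)-f_\ell(x)-\langle\nabla f_\ell(x),y_i-x\rangle|\le\tfrac12Ln\theta^2\Delta^2 .$$

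The interpolation conditions therefore give

$$\|\nabla m_\ell-\nabla f_\ell(x)\|_1\le\sqrt n\cdot\frac\Lambda\Delta\cdot\sqrt n\cdot\tfrac12Ln\theta^2\Delta^2=\tfrac12E\Delta .$$

Hence $|\omega_{\rm m}-\omega(x)|\le\frac12E\Delta$.

The step is taken with a radius $\Delta'\ge\Delta$. The first-order Taylor remainder of each $f_\ell$ is at most $\frac12E\|s\|_\infty^2$. So $|f_\ell(x+s)-m_\ell(x+s)|\le E(\Delta')^2$ for all $\ell$.

*Predicted decrease.* Since $\|d\|_\infty\le1$, we have $m_\ell(x+\lambda d)\le m_\ell(x)-\lambda\omega_{\rm m}+\frac12E\lambda^2$ for $\lambda\le1$. Thus (2) holds whenever $\lambda\le2(1-a)\omega_{\rm m}/E$. The first candidate for $\lambda$ is at least $\Delta'$. Every model, and hence also $\Phi_{\rm m}$, decreases by at least

$$P=a\,\omega_{\rm m}\min\{\Delta',\ 2b(1-a)\omega_{\rm m}/E\}.$$

The models interpolate at $x$, so both tests give $\rho\ge1-E(\Delta')^2/P$.

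*A lower bound on the radius.* Let

$$\kappa_1=\min\{1,\ \mu/2,\ b(1-a),\ a(1-\nu_{++})/2\}.$$

If $\Delta\le\kappa_1\varepsilon/E$, then $\varpi_{\rm m}\ge\varepsilon/2$ and $\Delta\le\mu\varpi_{\rm m}$, so the criticality routine stops. If $\Delta'\le\kappa_1\varepsilon/E$, then $P\ge a\varepsilon\Delta'/2$ and the iteration is successful. All radii, including those inside the routine, are therefore at least

$$\min\big\{\Delta^{(0)},\ \min\{\alpha,\gamma_{\downdownarrows}\}\,\kappa_1\varepsilon/E\big\}\ge\kappa_2\,\varepsilon/E .$$

In particular, one iteration builds at most $C\log(2E/\varepsilon)$ models.

*Counting.* When the step is computed, we have $\omega_{\rm m}\ge\min\{\varepsilon_{\rm crit},\kappa_2\varepsilon/(\mu E)\}$. Hence $P\ge\kappa_3\varepsilon^2/E^3$.

No iteration increases $\Phi$, and a successful one lowers it by at least $\nu_{++}P$. So there are at most $CGE^3\varepsilon^{-2}$ successful iterations.

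A successful iteration multiplies the radius by at most $\gamma_\uparrow$. Every other iteration multiplies it by at most $\gamma_\downarrow<1$. Because the radius is bounded below, the total number of iterations is at most

$$C\big(GE^3\varepsilon^{-2}+\log(2E/\varepsilon)\big).$$

Each iteration costs at most $Cn\log(2E/\varepsilon)$ evaluations. Since $\log(2E/\varepsilon)\le E^3\varepsilon^{-2}$, the bound follows. ∎

## References

1. Berkemeier, M.; Peitz, S. Derivative-free multiobjective trust region descent method using radial basis function surrogate models. arXiv:2102.13444, 2021.
2. Fliege, J.; Svaiter, B.F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **2000**, *51*, 479–494.
3. Villacorta, K.D.V.; Oliveira, P.R.; Soubeyran, A. A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. *J. Optim. Theory Appl.* **2014**, *160*, 865–889.
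4. Thomann, J.; Eichfelder, G. A trust-region algorithm for heterogeneous multiobjective optimization. *SIAM J. Optim.* **2019**, *29*, 1017–1047.
5. Conn, A.R.; Scheinberg, K.; Vicente, L.N. Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points. *SIAM J. Optim.* **2009**, *20*, 387–415.
6. Wild, S.M.; Regis, R.G.; Shoemaker, C.A. ORBIT: Optimization by radial basis function interpolation in trust-regions. *SIAM J. Sci. Comput.* **2008**, *30*, 3197–3219.
7. Wild, S.M.; Shoemaker, C.A. Global convergence of radial basis function trust region derivative-free algorithms. *SIAM J. Optim.* **2011**, *21*, 761–781.
8. Conn, A.R.; Scheinberg, K.; Vicente, L.N. Geometry of interpolation sets in derivative free optimization. *Math. Program.* **2008**, *111*, 141–172.
9. Kahan, W. Numerical linear algebra. *Canad. Math. Bull.* **1966**, *9*, 757–801.
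10. Scheinberg, K.; Toint, Ph.L. Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. *SIAM J. Optim.* **2010**, *20*, 3512–3532.
11. Garmanjani, R.; Júdice, D.; Vicente, L.N. Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. *SIAM J. Optim.* **2016**, *26*, 1987–2011.
12. Chaudhry, A.; Scheinberg, K. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.
13. Chaudhry, A.; Scheinberg, K.; Sun, S. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.
14. Cartis, C.; Roberts, L. A note on the complexity of random subspace model-based methods for derivative-free optimization. arXiv:2608.17307, 2026.
15. Custódio, A.L.; Diouane, Y.; Garmanjani, R.; Riccietti, E. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. arXiv:1909.08099, 2019.
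16. Liuzzi, G.; Lucidi, S. Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594, 2025.
17. Cartis, C.; Gould, N.I.M.; Toint, Ph.L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* **2010**, *20*, 2833–2852.
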